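# Which Units Keep a Deep Network $d$-max-decreasing?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-max-decreasing neural networks of Hasan et al. represent Pickands dependence functions by stacking weighted maxima. We ask which other units could be stacked in their place, and how invalid the network becomes when the wrong unit is used. We answer both questions for all monotone, convex, homogeneous units, with no smoothness assumption. In dimension $d\ge3$ only logistic units can be stacked freely, and the maximum is the only one of them that is also universal. For every family of units, the worst-case multiplicative distance from a network to the Pickands functions lies between $\frac13d^\gamma$ and $2d^\gamma$, where $\gamma$ is explicit in the curvature of the units. The main tool is a limit theorem: deep networks turn the curvature of a unit at a single point into a logistic model. We also find the depth at which validity is lost.

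## 1 Introduction

Floods at several gauges, or losses in several assets, are described by multivariate extreme value distributions. Their dependence is encoded in a Pickands function, which must satisfy a shape constraint stronger than convexity. A fitted function that violates the constraint assigns negative probability to some events.

Convexity can be built into a deep network, because increasing convex functions are closed under composition (Amos et al., 2017). Hasan et al. (2021) follow this plan for extremes. Their $d$MNN stacks weighted maxima, and its validity is argued from the principle that compositions of valid dependence functions are valid.

That principle holds for maxima, but only because a maximum of maxima is again a maximum, so the extra layers add nothing. In general it fails, as $\max(x_1+x_2,x_3)$ shows. Is there a unit for which depth is both valid and useful? If not, how large is the error?

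### Background: Valid Functions and Networks

Powers, products and exponentials of vectors are componentwise, and $1/\infty=0$. We identify a function on the unit simplex with its extension to $\mathbb R_+^d$ that is homogeneous of order one.

**Definition 1 (Valid function).** A function $L$ on $\mathbb R_+^d$ is *valid* if $L(x)=\mathbb E\max_i x_iY_i$ for an integrable random vector $Y\ge0$. It is a *Pickands function* if also $L(e_i)=1$ for all $i$.

Equivalently, $L$ is homogeneous and fully $d$-max-decreasing (Appendix A). The *logistic* functions $\ell_r(x)=(\sum_i x_i^r)^{1/r}$, $1\le r<\infty$, and $\ell_\infty=\max$ are Pickands functions.

**Definition 2 (Units, networks and models).** A *gauge* is a convex, nondecreasing, homogeneous function $\mathbb R_+^k\to\mathbb R_+$. A *unit* of fan-in $k\ge2$ is a gauge $\sigma$ with $\sigma(e_i)=1$ for all $i$. Let $\Sigma$ be a nonempty family of units.

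- A *network* of depth $0$ is a function $\theta x_i$ with $\theta\ge0$.
- A network of depth $m$ is a function $\sigma(\theta_1N_1,\dots,\theta_kN_k)$, where $\sigma\in\Sigma$, $\theta_c\ge0$, and each $N_c$ has depth $m-1$.
- A *model* is a finite sum $A$ of networks with $A(e_i)=1$ for all $i$.

Since $\sigma(te_1)=t$, a layer can copy its inputs. The final sum corresponds to the averaging layer and linear correction of the $d$MNN. Every Pickands function is a unit. For $d=2$ every model is a Pickands function, so the question starts at $d=3$.

**Related Work.** Nested logistic models are valid when the exponents do not increase towards the output (McFadden, 1978; Tawn, 1990). Daly and Bierlaire (2006) extend this to networks. The closest earlier result is by Ressel (2022), who proves that this condition is necessary for composing logistic functions. Hofert et al. (2018) construct hierarchical models, and Herrmann et al. (2026) study distortions of a single dependence function. Classical characterizations of $\ell_r$ assume a functional equation such as associativity (Bohnenblust, 1940; Genest and Rivest, 1989), whereas we assume only inequalities.

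Patton et al. (2023, Lemma 2.9) show that a maximum of sums can be a factor $\Omega(\sqrt d)$ from every submodular norm. This is the case $\Sigma=\{\ell_1,\ell_\infty\}$ of our lower bound, and we reuse their greedy argument.

Our tools come from two further sources. The notions of $r$-convexity and $r$-concavity belong to Banach lattice theory (Lindenstrauss and Tzafriri, 1979). Our upper bound combines them with John's theorem, in the spirit of Pisier (1979), and Theorem 2 is a relative of the theorem of Krivine (1976). We prove it by the monotone scheme argument of Barles and Souganidis (1991). The limiting equation also arises for growth models in Chatterjee (2021).

**Our Contributions.**

1. We classify the families of units that are valid, and those that are universal.
2. We determine which logistic functions are limits of networks over a given family.
3. We determine the worst-case distance from validity for every family and every dimension, up to a factor of six.
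4. We find the depth at which validity fails, and we constrain architectures whose units change with the layer.

## 2 Deep Representations of Dependence Functions

Two numbers govern what a family of units can do.

**Definition 3 (Exponents).** For $1\le r<\infty$, a gauge $\sigma$ is *$r$-convex* if $u\mapsto\sigma(u^{1/r})^r$ is convex, and *$r$-concave* if this function is concave. Put
$$p=\sup\{r:\text{every }\sigma\in\Sigma\text{ is }r\text{-convex}\},\qquad q=\inf\{r:\text{every }\sigma\in\Sigma\text{ is }r\text{-concave}\},$$
with $\inf\emptyset=\infty$, and
$$\gamma=\frac12\Big(\frac1p-\frac1q\Big).$$

We always have $1\le p\le q\le\infty$, so $0\le\gamma\le\frac12$.

### 2.1 The Maximum Is the Only Choice

**Theorem 1 (Validity and Universality).** *Fix $d\ge3$.*

*(a) All $d$-variate models are Pickands functions if and only if $p=q$. This holds exactly when all units are logistic with a common exponent. Every network then collapses to the form $\ell_p(\theta x)$.*

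*(b) Every $d$-variate Pickands function is a uniform limit of models if and only if $q=\infty$.*

*Both properties hold if and only if every unit is a maximum.*

*Intuition of proof.* Part (a) follows from Theorem 4 below, and part (b) from Theorem 2. The full proof is in Appendix B.4.

**Remark 1.** The $d$MNN is $\max\{\max_i x_i,\ L(x)+\sum_i(1-L(e_i))x_i\}$, where $L$ is an average of networks of maxima. The proof of Hasan et al. assumes weights in $[0,1]$. Then $L(e_i)\le1$, the outer maximum is inactive, and their validity theorem is correct. Some restriction of this kind is needed. For $L=2\max(x_1,x_2)$ and $d=3$, the output is $2$ at $(1,0,1)$ and $1$ at $(1,1,1)$, so it is not even monotone.

### 2.2 Logistic Limits

**Theorem 2 (Logistic Limits).** *For $d\ge2$, the function $\ell_r$ on $\mathbb R_+^d$ is a limit of networks if and only if $p\le r\le q$.*

*Intuition of proof.* Feed a unit with slightly rescaled copies of one network. It then operates near a single point, and only its curvature there matters. Repeating the step runs a heat equation on the $r$-th power of the network, whose long-time limit is additive. The full proof is in Appendix B.1.

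### 2.3 The Price of Depth

We measure the invalidity of a model in two ways:
$$\operatorname{dist}(A)=\inf_B\ \Big(\max\frac AB\Big)\Big(\max\frac BA\Big),\qquad \operatorname{err}(A)=\inf_C\ \sup_{u\in(0,1]^d}\big|e^{-A(-\log u)}-C(u)\big|.$$
Here $B$ ranges over Pickands functions and the maxima are over the simplex. The infimum in $\operatorname{err}$ is over all copulas $C$, extreme value or not.

**Theorem 3 (Distance from Validity).** *For every family $\Sigma$ and every $d\ge2$,*
$$\tfrac13\,d^{\gamma}\ \le\ \sup_A\operatorname{dist}(A)\ \le\ 2\,d^{\gamma},$$
*where the supremum is over $d$-variate models. Moreover:*

*(a) For fixed $\Sigma$ and $\varepsilon>0$, and $d$ a power of $4$, some model with $O(d)$ units and depth $O(\log d)$ has $\operatorname{dist}(A)\ge\frac12d^{\gamma-\varepsilon}$.*

*(b) Every model has $\operatorname{err}(A)\le\frac12$. If $\gamma>0$, then $\sup_A\operatorname{err}(A)\to\frac12$ as $d\to\infty$.*

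*Intuition of proof.* By Theorem 2, networks imitate a nested logistic model whose exponents $p$ and $q$ are in the wrong order. Conversely, every network is within a factor $d^\gamma$ of one weighted logistic unit. The full proof is in Appendix B.2.

## 3 Finite Depth

Theorem 2 uses arbitrarily deep networks. Exact validity is lost much sooner.

**Theorem 4 (Critical Depth).**

*(a) If all networks of depth three with three inputs are valid, then all units are logistic with a common exponent.*

*(b) There is a non-logistic unit of fan-in two whose networks of depth two are valid in every dimension.*

*(c) If $\Sigma$ has unbounded fan-in and its networks of depth two are valid in every dimension, then all units are logistic with a common exponent.*

*(d) Consider an architecture with $m\ge3$ layers in which layer $j$ uses its own unit $\sigma_j$. Suppose that it is valid on three inputs for all widths, connections and weights. Then there are exponents $1\le a_j\le c_j\le\infty$ with*
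$$\ell_{c_j}\le\sigma_j\le\ell_{a_j}\quad(1<j<m),\qquad \sum_{j=2}^{m-1}\Big(\frac1{a_j}-\frac1{c_j}\Big)\le4 .$$

By (d), the total departure of the inner layers from the logistic family is bounded independently of the depth.

*Intuition of proof.* The layer above a unit bounds its curvature from below, and the layer beneath bounds it from above. The bounds meet when these two layers use the same unit. The full proof is in Appendix B.3.

## 4 Results for Standard Families

For a smooth bivariate unit with positive partial derivatives, Lemma 1 below shows that $p$ and $q$ are the infimum and supremum of
$$r(z)=1+\frac{d}{dz}\log\frac{\partial_1\sigma}{\partial_2\sigma}(e^z,1).$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

| Units | $p$ | $q$ | $\gamma$ |
|---|---|---|---|
| $\ell_{1/\alpha}$ and $\ell_{1/\beta}$, with $\alpha\ge\beta$ | $1/\alpha$ | $1/\beta$ | $(\alpha-\beta)/2$ |
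| Galambos, $x+y-\frac{xy}{x+y}$ | $5/3$ | $2$ | $1/20$ |
| Hüsler–Reiss with parameter $\lambda$ | $1+\frac{\varphi(\lambda)}{\lambda\Phi(\lambda)}$ | $\infty$ | $1/(2p)$ |
| Piecewise linear, other than $\ell_1,\ell_\infty$ | $1$ | $\infty$ | $1/2$ |

**Smooth units.** For the Galambos unit, $r(\log x)=2-\frac{3x}{(x+2)(2x+1)}$. For the Hüsler–Reiss unit, the partial derivatives at $(e^z,1)$ are $\Phi(\lambda\pm\frac z{2\lambda})$. Hence
$$r(z)=1+\frac1{2\lambda}\sum_\pm\frac\varphi\Phi\Big(\lambda\pm\frac z{2\lambda}\Big).$$
This is unbounded, and it is smallest at $z=0$ because $\varphi/\Phi$ is convex (Sampford, 1953).

**Piecewise linear units.** A linear piece that involves two variables forces $p=1$, and a kink forces $q=\infty$. Every gauge is a limit of maxima of sums. By Theorem 2, stacking such a unit therefore enforces nothing beyond convexity, monotonicity and homogeneity. This applies when a one-layer $d$MNN other than $\ell_1$ or $\ell_\infty$ is itself used as a unit.

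## 5 Concluding Remarks

Among the architectures of Definition 2, the $d$MNN is the only one that is both valid and universal, and one layer of it represents as much as many layers. Every non-logistic unit leads to errors that grow as a power of the dimension.

**Limitations.** The bounds are worst cases over the weights and do not describe the weights reached by training. Nested logistic models escape Theorem 1 by ordering their units, as Theorem 4(d) permits. Constraints that couple the weights of different units are not covered.

**Future Work.** We do not know the best constants in Theorem 3, or its analogue for an arbitrary prescribed sequence of layers.

## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- G. Barles, P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 1991.
- C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.
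- F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. *Duke Math. J.* 6, 1940.
- S. Chatterjee. Universality of deterministic KPZ. arXiv preprint, 2021.
- A. Daly, M. Bierlaire. A general and operational representation of generalised extreme value models. *Transp. Res. B* 40, 2006.
- L. C. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC, 1992.
- A.-L. Fougères, C. Mercadier, J. Nolan. Dense classes of multivariate extreme value distributions. *J. Multivariate Anal.* 116, 2013.
- C. Genest, L.-P. Rivest. A characterization of Gumbel's family of extreme value distributions. *Statist. Probab. Lett.* 8, 1989.
- A. Hasan, K. Elkhalil, Y. Ng, J. Pereira, S. Farsiu, J. Blanchet, V. Tarokh. Modeling extremes with $d$-max-decreasing neural networks. arXiv:2102.09042, 2021.
- K. Herrmann, M. Hofert, M. Mailhot, N. Sadr. Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079, 2026.
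- M. Hofert, R. Huser, A. Prasad. Hierarchical Archimax copulas. *J. Multivariate Anal.* 167, 2018.
- J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. of Math.* 104, 1976.
- J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.
- D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.
- K. Patton, M. Russo, S. Singla. Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548, 2023.
- G. Pisier. Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.* 35, 1979.
- P. Ressel. Homogeneous distributions, and a spectral representation of classical mean values and stable tail dependence functions. *J. Multivariate Anal.* 117, 2013.
- P. Ressel. Stable tail dependence functions – some basic properties. *Depend. Model.* 10, 2022.
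- H. Rosenthal. On a theorem of J. L. Krivine concerning block finite representability of $\ell^p$ in general Banach spaces. *J. Funct. Anal.* 28, 1978.
- M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 1953.
- J. Tawn. Modelling multivariate extreme value distributions. *Biometrika* 77, 1990.

# Appendix

## A Valid Functions and Gauges

For a set $I$ of distinct coordinates, let $\Delta_I$ denote a mixed forward difference in those coordinates. A gauge $L$ is valid if and only if
$$(-1)^{|I|-1}\Delta_IL\ge0\tag{1}$$
for all nonempty $I$, all base points and all nonnegative increments (Ressel, 2013, Theorem 6, after rescaling the margins). The case $|I|=2$ is *submodularity*. Condition (1) passes to pointwise limits.

A gauge $N$ is the maximum of a compact family of linear forms with nonnegative coefficients. It satisfies $|N(x)-N(y)|\le\sum_iN(e_i)|x_i-y_i|$. Hence pointwise convergence of gauges on the open orthant implies uniform convergence on compact sets.

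Let $\mathcal C$ be the class of limits of networks, with any number of inputs. It is closed under limits, composition and nonnegative weighting. Suppose $M\in\mathcal C$ and $M(e_i)=1$ for all $i$. Rescaling the inputs of approximating networks gives models $A_n$ with
$$A_n/M\to1\quad\text{uniformly on the simplex.}\tag{2}$$

A homogeneous convex function is subadditive, and a homogeneous concave function is superadditive. Therefore
$$\ell_q\le\sigma\le\ell_p\qquad(\sigma\in\Sigma).\tag{3}$$
In particular $p\le q$, with equality exactly when all units are logistic with a common exponent.

By passing to the limit in $r$, all units are $p$-convex if $p<\infty$, and $q$-concave if $q<\infty$. Every member of $\mathcal C$ inherits these properties, because nondecreasing convex functions and nondecreasing concave functions are each closed under composition.

## B Proofs

### B.1 Logistic Limits

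Let $\sigma\ne0$ be a gauge on $\mathbb R_+^k$ and put $K(z)=\log\sigma(e^z)$. As a supremum of log-sum-exp functions, $K$ is convex. It is nondecreasing, and $K(z+t\mathbf 1)=K(z)+t$.

By Alexandrov's theorem, almost every $z$ is *regular*, meaning that
$$K(z+y)=K(z)+\langle s,y\rangle+\tfrac12y^\top Hy+o(|y|^2).$$
Here $s$ is a probability vector, $H\succeq0$ and $H\mathbf 1=0$. Put $V(v)=\langle s,v^2\rangle-\langle s,v\rangle^2$. We call $v^\top Hv/V(v)$ a *local exponent* of $\sigma$ whenever $z$ is regular and $V(v)>0$.

**Lemma 1.** *Let $1\le r<\infty$.*

*(i) If $\sigma$ is $r$-convex, its local exponents are at least $r$. If it is $r$-concave, they are at most $r$.*

*(ii) If $\sigma$ is not $r$-convex, it has a local exponent smaller than $r$.*

*(iii) If $K$ is smooth and $\sigma$ is not $r$-concave, it has a local exponent larger than $r$.*

*Proof.* Let $G(u)=\sigma(u^{1/r})^r=\exp\big(rK(r^{-1}\log u)\big)$. At $u=e^{rz}$ with $z$ regular,
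$$\frac{G(u(\mathbf 1+v))}{G(u)}=1+\langle s,v\rangle+\frac12\Big(\frac{v^\top Hv}r-V(v)\Big)+o(|v|^2).\tag{4}$$
This gives (i).

For (ii), note that $G$ is a maximum of functions $\langle y,u^{1/r}\rangle^r$ whose Hessians are locally uniformly bounded on the open orthant. So $G$ is locally a convex function minus a quadratic. Its distributional Hessian is then a measure with positive semidefinite singular part, whose density is the almost everywhere Hessian (Evans and Gariepy, 1992, §§6.3–6.4). If $G$ is not convex, (4) therefore gives a regular point and a vector $v$ with $0\le v^\top Hv<rV(v)$.

For (iii), (4) gives a point and a vector $v$ with $v^\top Hv>rV(v)$. It remains to exclude $V(v)=0$. In that case, after subtracting a multiple of $\mathbf 1$, the vector $v$ vanishes wherever $s_i>0$. Where $s_i=0$, the function $\partial_iK\ge0$ is at a minimum, so row $i$ of $H$ vanishes. Thus $v^\top Hv=0$, a contradiction. ∎

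**Lemma 2.** *If some $\sigma\in\mathcal C$ has local exponent $r$, then $\ell_r\in\mathcal C$ in every dimension.*

*Proof.* By associativity it suffices to treat two inputs. Let $z^0$ be the regular point. Center and scale $v$ so that
$$\langle s,v\rangle=0,\qquad\langle s,v^2\rangle=1,\qquad v^\top Hv=r.$$
Represent a nonzero bivariate $N\in\mathcal C$ by its *profile* $h(z)=\log N(e^z,1)$, which is $1$-Lipschitz. The set of profiles is closed under translations and finite pointwise limits. It is also closed under the map
$$S_\varepsilon h(z)=K\big(z^0+(h(z+\varepsilon v_c))_{c\le k}\big)-K(z^0),$$
which feeds $\sigma$ with weighted copies of $N(e^{\varepsilon v_c}x_1,x_2)$.

The map $S_\varepsilon$ is monotone and commutes with adding constants. Hence $\|S_\varepsilon h-S_\varepsilon\tilde h\|_\infty\le\|h-\tilde h\|_\infty$ for any functions $h,\tilde h$. If $h',h'',h'''$ are bounded, then
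$$h(z+\varepsilon v_c)-h(z)=\varepsilon v_ch'+\tfrac12\varepsilon^2v_c^2h''+O(\varepsilon^3).$$
The expansion of $K$ at $z^0$ now gives
$$S_\varepsilon h=h+\tfrac12\varepsilon^2(h''+rh'^2)+o(\varepsilon^2).\tag{5}$$
The error is uniform in $z$ and depends on $h$ only through the bounds on these derivatives.

Let $h_0$ be the profile of a bivariate margin $\tau$ of any unit in $\Sigma$. With $W_t$ a centered normal variable of variance $t$, put
$$F_t(z)=\mathbb E\,e^{rh_0(z+W_t)},\qquad h_t=r^{-1}\log F_t .$$
Since $F$ solves the heat equation, $\partial_th_t=\frac12(h_t''+rh_t'^2)$.

Fix $\delta,T>0$. Differentiating the Gaussian kernel and using that $h_0$ is $1$-Lipschitz gives $|\partial_z^jF_t|\le CF_t$ for $j\le4$ and $\delta\le t\le\delta+T$. So the first four $z$-derivatives of $h_t$, and its second $t$-derivative, are bounded in this range.

Take $\varepsilon^2=T/n$. By (5), $\|S_\varepsilon h_t-h_{t+\varepsilon^2}\|_\infty=o(1/n)$ uniformly over the range. Summing the $n$ errors gives $\|S_\varepsilon^nh_\delta-h_{\delta+T}\|_\infty\to0$. In addition,
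$$\|h_{\delta+T}-h_T\|_\infty\le\|h_\delta-h_0\|_\infty\le r^{-1}\log\mathbb E\,e^{r|W_\delta|}\to0\qquad(\delta\to0).$$
Thus $S_\varepsilon^nh_0\to h_T$, and $h_T$ is a profile.

Finally write $e^{rh_0(z)}=(1+e^{rz})\,m(z)$. Since $\ell_\infty\le\tau\le\ell_1$, the function $m$ is bounded and tends to $1$ at $\pm\infty$. A Gaussian change of measure gives
$$F_T(z-rT/2)=\mathbb E\,m(z+W_T-rT/2)+e^{rz}\,\mathbb E\,m(z+W_T+rT/2).$$
As $T\to\infty$ this tends to $1+e^{rz}$. The limiting profile is that of $\ell_r$. ∎

**Proof of Theorem 2.** If $p=\infty$, all networks are weighted maxima by (3), and the claim is clear. Assume $p<\infty$.

The set $E=\{r:\ell_r\in\mathcal C\}$ is closed in $[1,\infty]$. It lies in $[p,q]$, because members of $\mathcal C$ inherit $p$-convexity and $q$-concavity.

For $r>p$, some unit is not $r$-convex. By Lemma 1 it has a local exponent in $[p,r)$, which belongs to $E$ by Lemma 2. Hence $p\in E$.

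Now let $p\le r<q$, and choose $\sigma\in\Sigma$ that is not $r$-concave. For a smooth probability density $\chi_\eta$ supported in $[-\eta,\eta]^k$, put
$$\sigma_\eta(x)=\Big(\int\sigma(xe^y)^p\,\chi_\eta(y)\,dy\Big)^{1/p}.$$
Since $\ell_p\in\mathcal C$, Riemann sums show that $\sigma_\eta\in\mathcal C$. This function is smooth on the open orthant and tends to $\sigma$ as $\eta\to0$. For small $\eta$ it is therefore not $r$-concave. Lemmas 1(iii) and 2 give a finite $r'\in E$ with $r'>r$.

The bivariate functions $\ell_p\big((1-t)\ell_p,\ t\ell_{r'}\big)$, $0\le t\le1$, lie in $\mathcal C$. They are symmetric and smooth on the open quadrant. Their local exponent at $z=0$ moves continuously from $p$ to $r'$, so $r\in E$ by Lemma 2. As $E$ is closed, $E=[p,q]$. ∎

### B.2 Distance from Validity

The next lemma uses only standard Banach lattice arguments. We include them to obtain the constant one.

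**Lemma 3.** *Let $1/r=\frac12(1/p+1/q)$. For every network $N$ with $d$ inputs there is $\theta\ge0$ with $\ell_r(\theta x)\le N(x)\le d^\gamma\ell_r(\theta x)$ for all $x$.*

*Proof.* If $p=q$, use (3) and associativity. Assume $p<q$. Discard the coordinates with $N(e_i)=0$, on which $N$ does not depend. Put $G(u)=N(u^{1/p})^p$, which is a gauge, and let
$$G^*(y)=\max\{\langle u,y\rangle:u\ge0,\ G(u)\le1\}.$$
Let $Q=q/p$, and let $P<\infty$ be its conjugate exponent.

We claim that $J(y)=G^*(y^{1/P})^P$ is subadditive. This is clear if $P=1$. Otherwise take vectors $y_1,y_2>0$ and $u\ge0$. Put $y=(y_1^P+y_2^P)^{1/P}$ and $u_j=u\,(y_j/y)^{P-1}$. Then $u_1^Q+u_2^Q=u^Q$, so the $q$-concavity of $N$ gives $G(u_1)^Q+G(u_2)^Q\le G(u)^Q$. By Hölder's inequality,
$$\langle u,y\rangle=\sum_j\langle u_j,y_j\rangle\le\sum_jG(u_j)G^*(y_j)\le G(u)\Big(\sum_jG^*(y_j)^P\Big)^{1/P}.$$
This proves the claim.

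So $J(|y|)$ is a norm that is invariant under sign changes. Its John ellipsoid is unique, hence aligned with the axes. By John's theorem, $J$ lies between a weighted $\ell_2$ norm and $\sqrt d$ times that norm.

It follows that $G^*$ is within a factor $d^{1/(2P)}$ of a weighted $\ell_{2P}$ norm. By duality, $G$ is within the same factor of a weighted $\ell_R$ norm, where $1/R=1-1/(2P)$. Finally $N(x)=G(x^p)^{1/p}$, with $1/(2Pp)=\gamma$ and $pR=r$. ∎

For the lower bounds, arrange $ab$ coordinates in $a$ rows of length $b$. A *transversal* is a set with one coordinate from each row.

**Lemma 4** (after Patton et al., 2023)**.** *Let $g$ be a nondecreasing submodular set function with $g(\emptyset)=0$ and $g(R)\ge\mu$ for every row $R$. Then some transversal $T$ has $g(T)\ge\big(1-(1-1/b)^a\big)\mu$.*

*Proof.* Build $T$ one row at a time. By submodularity, the next row $R$ contains an element that increases $g(T)$ by at least $(g(T\cup R)-g(T))/b\ge(\mu-g(T))/b$. After adding it, the new value of $\mu-g(T)$ is at most $1-1/b$ times the old one. ∎

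**Proof of Theorem 3.** *Upper bound.* Apply Lemma 3 to each summand of $A$. This gives a valid $L$ with $L\le A\le d^\gamma L$. Then
$$B(x)=L(x)+\max_i\,(1-L(e_i))x_i$$
is a Pickands function. Since $A\ge\ell_\infty$, we have $d^{-\gamma}A\le B\le2A$.

*Lower bound.* For $ab\le d$, let $M$ apply $\ell_p$ to each row, and then $\ell_q$ to the row values and the leftover coordinates. By Theorem 2, $M\in\mathcal C$. On indicator vectors, $M$ equals $b^{1/p}$ for a row and $a^{1/q}$ for a transversal.

Take $a=b$. For each Pickands function $B$, Lemma 4 applies to $g(S)=B(\mathbf 1_S)$. Hence every model satisfies
$$\operatorname{dist}(A)\ge(1-e^{-1})\,\frac{\min_RA(\mathbf 1_R)}{\max_TA(\mathbf 1_T)}.\tag{6}$$
Choose $b=\lfloor\sqrt d\rfloor$, so that $b^2\ge d/3$. By (2) and $\gamma\le\frac12$,
$$\sup_A\operatorname{dist}(A)\ge(1-e^{-1})\,b^{2\gamma}\ge\frac{1-e^{-1}}{\sqrt3}\,d^\gamma\ge\tfrac13d^\gamma .$$

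*Part (a).* Fix bivariate networks $U$ and $U'$ that equal $1$ at $e_1,e_2$ and satisfy $U(1,1)\ge2^{1/p-\varepsilon}$ and $U'(1,1)\le2^{1/q+\varepsilon}$. Let $d=4^j$ and $a=b=2^j$. Combine each row by a balanced binary tree of copies of $U$, and combine the rows by such a tree of copies of $U'$. Rows have value $U(1,1)^j$ and transversals have value $U'(1,1)^j$. Now apply (6).

*Part (b).* Since $\ell_\infty\le A\le\ell_1$, the function $e^{-A(-\log u)}$ lies between the copulas $\prod_iu_i$ and $\min_iu_i$. It is within $\frac12$ of their average, which is a copula.

Suppose $\gamma>0$ and $d$ is large. Take
$$b=\lfloor d^{1/3}\rfloor,\qquad a=\lceil b\log b\rceil,\qquad t=b^{-(1/p+1/q)/2}.$$
Let a copula $C$, the distribution function of a vector $X$, be uniformly within $\delta$ of $e^{-M(-\log u)}$. The set function $g(S)=\mathbb P(X_i>e^{-t}\text{ for some }i\in S)$ is nondecreasing and submodular. It is at least $1-e^{-b^\gamma}-\delta$ on rows and at most $ta^{1/q}+\delta$ on transversals. Lemma 4 gives
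$$(1-1/b)\big(1-e^{-b^\gamma}-\delta\big)\le b^{-\gamma}(1+\log b)+\delta .$$
Hence $\delta\ge\frac12-o(1)$. By (2), $e^{-M}$ is a uniform limit of functions $e^{-A}$ with $A$ a model, which completes the proof. ∎

### B.3 Critical Depth

**Lemma 5.** *Let $\tau\le\ell_a$ be a bivariate unit, where $1\le a<\infty$. Let $F:\mathbb R_+^2\to\mathbb R_+$ be such that $\tau(\lambda F,1)$ is submodular for all $\lambda>0$. Then $F^a$ is submodular.*

*Proof.* For $a=1$, divide by $\lambda$ and let $\lambda\to\infty$. For $a>1$, put $\psi(t)=\tau(t,1)-1$. Then $(t-1)_+\le\psi(t)\le\min(t,t^a)$. So for $1<a'<a$,
$$\int_0^\infty\psi(\lambda F)\,\lambda^{-a'-1}\,d\lambda=cF^{a'}\quad\text{with }0<c<\infty .$$
Thus $F^{a'}$ is submodular. Let $a'\uparrow a$. ∎

For a unit $\sigma$, let $\pi(\sigma)$ be the exponent $p$ of its margin $\sigma(x_1,x_2,0,\dots,0)$.

**Lemma 6.** *Suppose that all three-input networks with bottom unit $\sigma_-$, middle unit $\sigma$ and top unit $\sigma_+$ are submodular. Put $a=\pi(\sigma_+)$ and $b=\pi(\sigma_-)$. Then $a\le b$ and $\ell_c\le\sigma\le\ell_a$, where $c=2b-a$ if $b<\infty$ and $c=\infty$ otherwise.*

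*Proof.* Let $\tau_\pm$ be the bivariate margins of $\sigma_\pm$. We use $a$ only through $\tau_+\le\ell_a$. If $a=\infty$, running the argument with every finite $a$ gives $\sigma=\ell_\infty$ and $b=\infty$. So assume $a<\infty$.

Fix nonzero vectors $y,y'\ge0$ with disjoint supports, and put $\rho(x_1,x_2)=\sigma(x_1y+x_2y')$. By induction on the size of the support, the two bounds on $\sigma$ follow from
$$\rho(1,1)^a\le\rho(1,0)^a+\rho(0,1)^a,\qquad \rho(1,1)^c\ge\rho(1,0)^c+\rho(0,1)^c,\tag{7}$$
where the second inequality is needed only for $b<\infty$.

*The layer above.* Let $N$ be any network formed by the lower two layers. Then $\tau_+(\lambda N,x_3)$ is submodular. By Lemma 5, so is $N(x_1,x_2,1)^a$. Taking $N=\rho$ gives the first inequality in (7).

*The layer below.* Let $b<b'<\infty$. By Lemma 1(ii), $K=\log\tau_-(e^{\,\cdot})$ has a regular point with local exponent $r<b'$. At that point $s_1s_2>0$ and $H_{12}=-rs_1s_2$.

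Put $h(z)=\log\rho(e^z,1)$ and $f=e^{ah}$. Both are convex and nondecreasing. Taking $N=\rho(e^w\tau_-(x_1,x_2),x_3)$ shows that $f(w+K(z_1,z_2))$ is submodular for every $w\in\mathbb R$. Averaging over $w$, the same holds for each mollification $f_\eta$ of $f$. Expanding the mixed second difference at the regular point gives
$$s_1s_2\,(f_\eta''-rf_\eta')\le0 .$$
This holds on all of $\mathbb R$, since $w$ is arbitrary. Letting $\eta\to0$ and $b'\downarrow b$ yields $0\le f''\le bf'$ as distributions.

So $f'$ and $h'$ are locally Lipschitz, and $f(z)=O(e^{bz})$ as $z\to\infty$. Since $f(z)\ge\rho(1,0)^ae^{az}$, we get $a\le b$.

With $\xi=h'\in[0,1]$, the inequality $f''\le bf'$ reads $h''\le\xi(b-a\xi)$ almost everywhere. Exchanging $y$ and $y'$ gives the same bound with $1-\xi$ in place of $\xi$. Now
$$c(1-\xi)-(b-a\xi)=(b-a)(1-2\xi).$$
Using the first bound where $\xi\le\frac12$ and the second elsewhere, we obtain $h''\le c\,\xi(1-\xi)$.

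This says that $\psi(t)=\rho(t^{1/c},1)^c$ is concave. Hence $\psi(1)-\psi(0)\ge\lim_{t\to\infty}\psi(t)/t=\rho(1,0)^c$, which is the second inequality in (7). ∎

**Proof of Theorem 4.** *Part (a).* Fix $\sigma_0\in\Sigma$ and apply Lemma 6 with $\sigma_\pm=\sigma_0$. Then $a=b=c$, so every $\sigma\in\Sigma$ equals $\ell_a$.

*Part (b).* For $0<\varepsilon<1$, put
$$g(u,v)=u+v-\varepsilon\frac{uv}{u+v},\qquad B=\sqrt g,\qquad\sigma(x_1,x_2)=B(x_1^2,x_2^2).$$
We have $\partial_1g,\partial_2g\ge0$ and $\partial_1\partial_2g\le0$. Consider the inequalities
$$(-1)^{i+j-1}\partial_1^i\partial_2^jB>0\qquad(0\le i,j\le2,\ i+j\ge1).$$
They hold on the compact segment $u+v=1$ when $\varepsilon=0$, and hence for small $\varepsilon>0$. By homogeneity they then hold on $\mathbb R_+^2\setminus\{0\}$.

With $u_i=x_i^2$,
$$\sigma\big(\sigma(x_1,x_2),\sigma(x_3,x_4)\big)=B\big(g(u_1,u_2),g(u_3,u_4)\big).$$
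Differentiate in $n$ distinct variables $u_i$. Each term is some $\partial_1^i\partial_2^jB$, multiplied by first derivatives of $g$ and by $n-i-j$ factors $\partial_1\partial_2g$. Its sign is $(-1)^{n-1}$. So this homogeneous function satisfies (1), and it is a Pickands function by Ressel's theorem. In particular its margin $\sigma$ is a unit.

Every network of depth two arises from this function by substituting weighted inputs, which preserves Definition 1. Finally, $\sigma(t,1)^2=1+(1-\varepsilon)t^2+O(t^4)$, so $\sigma$ is not logistic.

*Part (c).* We use the finite form of Krivine's theorem (Krivine, 1976; Rosenthal, 1978). For all $n$ and $\varepsilon>0$, every sign-invariant norm on $\mathbb R^k$, with $k$ large enough, admits $n$ disjointly supported vectors that are $(1+\varepsilon)$-equivalent to the standard basis of $\ell_r^n$ for some $r\in[1,\infty]$.

Apply this to the norms $\sigma(|x|)$, let $n\to\infty$ and $\varepsilon\to0$, and pass to a convergent subsequence of exponents. This gives one $r$ such that $\ell_r$, in every dimension, is a limit of networks of depth one.

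Let $\sigma\in\Sigma$ have fan-in $k$. Placing $\ell_r$ above $\sigma$ and using Lemma 5 gives $\sigma\le\ell_r$, as in Lemma 6. This finishes the proof if $r=\infty$.

Otherwise place copies of $\ell_r$, on disjoint blocks of inputs, below $\sigma$. The result satisfies (1). Put $B(u)=\sigma(u^{1/r})$. Giving each increment its own input variable shows that every $n$-fold forward difference of $B$ has sign $(-1)^{n-1}$, even when coordinates are repeated. Also $B$ is continuous and $B(0)=0$.

For such a completely alternating function, $e^{-B}$ is the Laplace transform of a random vector $Z\in\mathbb R_+^k$ (Berg et al., 1984, Chapter 4). By homogeneity, $\langle u,Z\rangle$ has the law of $B(u)^rZ_0$, where $Z_0$ is positive stable of index $1/r$ (and $Z_0=1$ if $r=1$). Since $\mathbb E|\log Z_0|<\infty$, for $u$ in the simplex we get
$$r\log B(u)+\mathbb E\log Z_0=\mathbb E\log\langle u,Z\rangle\ge\sum_iu_i\,\mathbb E\log Z_i=\mathbb E\log Z_0 .$$
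So $B\ge1$ on the simplex, which means $\sigma\ge\ell_r$.

*Part (d).* Number the layers from the input and put $\pi_j=\pi(\sigma_j)$. Since the other layers can copy, Lemma 6 applies to any three consecutive layers. It gives $a_j=\pi_{j+1}\le\pi_{j-1}$ and $c_j=2\pi_{j-1}-\pi_{j+1}$, with $c_j=\infty$ if $\pi_{j-1}=\infty$. Therefore
$$\frac1{a_j}-\frac1{c_j}\le2\Big(\frac1{\pi_{j+1}}-\frac1{\pi_{j-1}}\Big).$$
The sum telescopes to at most $2(1/\pi_m+1/\pi_{m-1})\le4$. ∎

### B.4 Validity and Universality

**Proof of Theorem 1.** *Part (a).* If $p=q$, then by (3) every network has the form $\ell_p(\theta x)$. All models are then Pickands functions.

Conversely, suppose all $d$-variate models are Pickands functions, and let $N$ be a network in $x_1,x_2,x_3$. For small $\lambda>0$,
$$\lambda N(x)+\sum_{i\le d}\big(1-\lambda N(e_i)\big)x_i$$
is a model. Its mixed differences of order at least two are those of $\lambda N$. So $N$ is valid by (1), and Theorem 4(a) gives $p=q$.

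*Part (b).* Finite sums of weighted maxima are dense among Pickands functions (Fougères et al., 2013). If $q=\infty$, each weighted maximum is a limit of networks by Theorem 2. Rescaling the inputs restores the margins.

If $q<\infty$, then $u\mapsto N(u^{1/q})$ is concave for every network, being the $q$-th root of a concave function. The same holds for models and their limits. It fails for $\ell_\infty$, since $(\max_iu_i)^{1/q}$ equals $1$ at $e_1$ and $e_2$ but $2^{-1/q}$ at their midpoint.

Both properties hold exactly when $p=q=\infty$, which by (3) means that every unit is a maximum. ∎
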